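# How Much Is Feedback Worth in Non-monotone Adaptive Submodular Maximization?

Claude

*Autonomous unpublished manuscript*

## Abstract

In many selection problems each chosen item has a random outcome, and waiting for that outcome before choosing again is costly. For monotone stochastic submodular objectives with independent outcomes, it is known that a set fixed in advance retains a $1-1/\mathrm e$ fraction of the value of the best adaptive policy. We determine the corresponding constant for the non-monotone objectives with factorial realizations of Gotovos, Karbasi and Krause, where a selection may do harm and cannot be undone. It is exactly $1/4$. The guarantee holds for every non-negative adaptive submodular objective with independent states, under any matroid constraint. A set attaining it up to a factor $1-\varepsilon$ can be found in polynomial time, and a family of directed cut objectives shows that it cannot be improved. Thus the $1/\mathrm e$ ratio of adaptive random greedy requires feedback. Under a cardinality constraint it requires very little: $O(1/\varepsilon)$ batches of selections give $1/\mathrm e-\varepsilon$. On the other hand, $r$ batches cannot guarantee more than $r/(2r+2)$.

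## 1 Introduction

A planner who selects items with uncertain outcomes can commit to all of them at once, or can look at each outcome before making the next choice. The second option yields more utility, but it is slower and harder to deploy. The worst-case ratio between the two optimal values is called the *adaptivity gap*.

As a running example, suppose that we drill wells on a hillside. Each well strikes water with a small probability, independently of the others. A dry hole drains part of the yield of the producing wells above it, and holes cannot be filled in. An adaptive planner works downhill and stops after a strike. A planner who fixes the sites in advance must weigh the chance of a strike against the risk of ruining it.

Gotovos *et al.* [2015] initiated the study of such non-monotone objectives and showed that adaptive random greedy obtains $1/\mathrm e$ of the adaptive optimum. They singled out objectives with *factorial realizations*, that is, independent states, as one of two main families of examples. Their experiments measure how much an adaptive policy gains over a non-adaptive one. We ask how large this gain can be on that family. In particular, can the ratio $1/\mathrm e$ be had with no feedback, as the ratio $1-1/\mathrm e$ can in the monotone model of Asadpour and Nazerzadeh [2016]?

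We prove the following.

- **The gap is at most 4.** If a policy selects each item $e$ with probability $x_e$, then sampling the items independently with probabilities $x_e/(1+x_e)$ yields at least a quarter of its utility (Theorem 1).
- **This ratio is attained efficiently.** Under any matroid constraint, a non-adaptive polynomial-time algorithm obtains $(1-\varepsilon)/4$ of the adaptive optimum (Theorem 2).
- **A few batches recover $1/\mathrm e$.** Under a cardinality constraint, $r$ batches with equal budgets give a ratio arbitrarily close to $(r/(r+1))^{r+1}$ (Theorem 3).
- **The gap is at least 4.** More generally, $r$ batches cannot guarantee more than $r/(2r+2)$, even with unlimited computation (Theorem 4).

To our knowledge, no finite bound on the gap was known for this family. The best published guarantee we know under a matroid constraint is $1/(3+2\sqrt2)\approx 0.17$, and it uses full adaptivity [Han *et al.*, 2021]. The best published bound we know on the number of batches is $O(\log n\log k)$ for a constant ratio, with $n$ items and budget $k$ [Tang and Yuan, 2021]. Both of those results also cover some correlated priors, which ours do not.

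## 2 Problem Statement and Background

Let $E$ be a set of $n$ items. Item $e$ has a random state $\Phi(e)$ in a finite set, each of whose members has positive probability. **The states are independent.** The utility of selecting $A\subseteq E$ under realization $\phi$ is $f(A,\phi)\ge 0$.

A partial realization $\psi$ is a set of item–state pairs with distinct items. Its set of items is $\mathcal D(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ agrees with $\psi$. We write $\Phi_T=\{(e,\Phi(e)):e\in T\}$ and
$$F(\psi):=\mathbb E[f(\mathcal D(\psi),\Phi)\mid\Phi\sim\psi].$$
By independence, the expected marginal gain of an item $e\notin\mathcal D(\psi)$ is
$$\Delta(e\mid\psi)=\mathbb E\big[F(\psi\cup\Phi_{\{e\}})\big]-F(\psi).$$
We assume throughout that $f$ is *adaptive submodular* [Golovin and Krause, 2011]: $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ whenever $\psi\subseteq\psi'$ and $e\notin\mathcal D(\psi')$.

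These assumptions cover the factorial family of Gotovos *et al.* [2015, Section 4.2]. That family requires in addition that $f(A,\phi)$ be submodular in $A$ and depend only on the states of $A$. We need neither condition.[^1]

[^1]: We make no claim about the two objectives in their experiments. The influence objective has correlated states. The cut objective can leave the factorial family when two nodes cut the same node. For example, on $K_4$, if nodes $1,2,3,4$ cut $1,2,3,3$, then node $3$ has marginal gain $-1$ given $\{1,2\}$ and $0$ given $\{1,2,4\}$.

A policy $\pi$, possibly randomized, selects distinct items one at a time, sees their states, and may stop at any point. If $A$ is its final set, we put
$$f_{\rm avg}(\pi):=\mathbb E[f(A,\Phi)]=\mathbb E[F(\Phi_A)],\qquad x^\pi_e:=\mathbb P[e\in A].$$
A policy is feasible if $A$ is always independent in a given matroid. The main case is the constraint $|A|\le k$. Deleting loops, we may assume that all singletons are feasible. Let $\mathrm{OPT}$ be the largest expected utility of a feasible policy, and let $P$ be the convex hull of the indicator vectors of the independent sets. Then $x^\pi\in P$ for every feasible $\pi$.

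An *$r$-batch policy* selects a set of items in each of $r$ rounds, and sees their states only at the end of that round. One-batch policies are the non-adaptive ones.

### 2.1 Fixed Sets and Rounding

For $T\subseteq E\setminus\mathcal D(\psi)$, let $h_\psi(T):=\mathbb E[F(\psi\cup\Phi_T)]$. Then $h:=h_\varnothing$ gives the expected utility of a fixed set. We write $h(e\mid T)=h(T+e)-h(T)$. Since $h_\psi(e\mid T)=\mathbb E[\Delta(e\mid\psi\cup\Phi_T)]$, each $h_\psi$ is a non-negative submodular function. Our algorithms use value oracles for these functions and an independence oracle for the matroid.

For $y\in[0,1]^E$, we write $S\sim y$ if $S$ contains each $e$ independently with probability $y_e$. We put $H(y):=\mathbb E_{S\sim y}[h(S)]$. Two known facts will be used.

**Fact A** ([Buchbinder *et al.*, 2014, Lemma 2.2]). *If $g$ is a non-negative submodular set function, and a random set $S$ contains each item with probability at most $q$, not necessarily independently, then $\mathbb E[g(S)]\ge(1-q)g(\varnothing)$.*

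**Fact B** (pipage rounding [Calinescu *et al.*, 2011; Vondrák, 2013]). *Given a point $y$ in the polytope of a matroid, one can sample in polynomial time an independent set $B$ with $\mathbb P[e\in B]=y_e$ for all $e$, such that $\mathbb E[h(B)]\ge H(y)$ for every submodular $h$.*

Fact B is often stated for base polytopes. The form above follows by adding dummy items.

## 3 Odds Sampling

It is tempting to imitate a policy $\pi$ by sampling $S\sim x^\pi$. This can lose almost everything. On the hillside, if strikes are rare, the adaptive planner nearly always drills at every site, and doing so blindly ruins every strike.

We instead read $x_e$ as the *odds* of selecting $e$. For $\lambda\in(0,1]$ and $x\in[0,1]^E$, define
$$y_\lambda(x)_e:=\frac{\lambda x_e}{1+\lambda x_e}.$$

The analysis and the algorithm both use the following weights. Given $y$, order the items by increasing $y_e$, breaking ties by a fixed rule. Call this order $\prec$, and let $L_e(y)=\{e':e'\prec e\}$. Put
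$$w_e(y):=(1-y_e)\,\mathbb E_{S\sim y}\big[h(e\mid S\cap L_e(y))\big].$$
Each item is therefore evaluated only against items that are no more likely to be sampled than it is.

Algorithm 1 runs projected ascent along unbiased estimates of these weights. With $\lambda=1$, followed by pipage rounding, it is our non-adaptive algorithm.

> **Algorithm 1** Odds ascent
>
> **Input:** function $h$, polytope $P$, parameters $\lambda,\varepsilon\in(0,1]$
>
> 1. $M\leftarrow\max\{h(T):|T|\le1\}$. If $M=0$ or $n=0$, return $y=0$.
> 2. $N\leftarrow\lceil 2n^2/\varepsilon\rceil$, $\ \eta\leftarrow 1/(nMN)$, $\ x^1\leftarrow0$.
> 3. For $t=1,\dots,N^2$:
>    - Set $y^t\leftarrow y_\lambda(x^t)$ and draw $S^t\sim y^t$.
>    - Set $\hat w^t_e\leftarrow(1-y^t_e)\,h(e\mid S^t\cap L_e(y^t))$ for all $e$.
>    - Let $x^{t+1}$ be the Euclidean projection of $x^t+\eta\hat w^t$ onto $P$.
> 4. Return $y^t$ for a uniformly random $t\in\{1,\dots,N^2\}$.

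The algorithm observes no states and makes $O(n^5/\varepsilon^2)$ calls to $h$. The projection is a separable convex problem over a polymatroid and takes polynomial time [Groenevelt, 1991].

**Theoretical analysis.** We outline the argument here and give all proofs in Appendix A. Let $A$ be the set selected by a policy, and let $S$ be drawn independently of the policy and the states. We bound the utility of $A\cup S$ from both sides. The lower bound is of a familiar kind [Gotovos *et al.*, 2015; Tang, 2021].

**Lemma 1.** *If $S$ is independent of $\Phi$ and of the randomness of $\pi$, and contains each item with probability at most $q$, then $\mathbb E[F(\Phi_{A\cup S})]\ge(1-q)f_{\rm avg}(\pi)$.*

The upper bound is the difficult one. The policy may have seen states of items in $S$, so its next choice is correlated with the marginal gains given $S$. We remove this correlation by deleting from $S$ every item that the policy has selected so far. The resulting bound depends on the order of selection, which varies from run to run. The next lemma shows that one fixed order dominates all of them. For $e\notin T$, let
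$$\gamma(e\mid T):=(1-y_e)\,\mathbb E_{S\sim y}[h(e\mid S\cap T)].$$

**Lemma 2.** *For every $y\in[0,1]^E$ and every sequence $e_1,\dots,e_m$ of distinct items,*
$$\sum_{j=1}^m\gamma\big(e_j\mid E\setminus\{e_1,\dots,e_j\}\big)\le\sum_{j=1}^m w_{e_j}(y).$$

The right side depends only on which items were selected. This leads to our key inequality, in which the policy appears only through its value and its selection probabilities.

**Lemma 3.** *For every policy $\pi$, every $x\in[0,1]^E$, and $y=y_\lambda(x)$,*
$$(1+\lambda)H(y)\ \ge\ h(\varnothing)+\frac{\lambda}{1+\lambda}f_{\rm avg}(\pi)-\lambda\,\langle x^\pi-x,\,w(y)\rangle .$$

The last term vanishes when $x=x^\pi$.

**Theorem 1.** *Every policy $\pi$ satisfies $H(y_1(x^\pi))\ge\frac14f_{\rm avg}(\pi)$. Under any matroid constraint, some independent set $B$ has $h(B)\ge\frac14\mathrm{OPT}$.*

Theorem 1 does not by itself give an efficient algorithm with ratio $1/4$. The optimal policy is unknown, and polynomially many queries cannot approximate the maximum of a general submodular function beyond $1/2$ [Feige *et al.*, 2007]. However, the last term of Lemma 3 is the regret of a linear problem, and Algorithm 1 makes it small on average.

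**Lemma 4.** *The output $y$ of Algorithm 1 lies in $\lambda P$, has all coordinates at most $\lambda/(1+\lambda)$, and satisfies*
$$(1+\lambda)\,\mathbb E[H(y)]\ \ge\ h(\varnothing)+(1-\varepsilon)\frac{\lambda}{1+\lambda}\mathrm{OPT}.$$

**Theorem 2.** *Under any matroid constraint, a non-adaptive algorithm running in time polynomial in $n$ and $1/\varepsilon$ finds an independent set $B$ with $\mathbb E[h(B)]\ge\frac{1-\varepsilon}{4}\mathrm{OPT}$.*

**Several batches.** Under the constraint $|A|\le k$, split the budget into positive integers $k_1+\dots+k_r=k$ and put $\lambda_i=k_i/k$. In round $i$, having observed $\psi$, proceed as follows.

1. Run Algorithm 1 on the unselected items, with function $h_\psi$, parameter $\lambda_i$, and the polytope $\{x:0\le x_e\le1,\ \sum_e x_e\le k\}$ of the *full* budget.
2. The coordinates of the output sum to at most $k_i$. Use Fact B to round it to a set of at most $k_i$ items.
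3. Select this set and observe its states.

**Theorem 3.** *This $r$-batch policy selects at most $k$ items and has expected utility at least*
$$(1-\varepsilon)\,\frac{\sum_{i=1}^r\lambda_i/(1+\lambda_i)}{\prod_{i=1}^r(1+\lambda_i)}\ \mathrm{OPT}.$$
*If $r$ divides $k$, equal budgets give the ratio $(1-\varepsilon)\big(\frac r{r+1}\big)^{r+1}$. For any $r\le k$, budgets that differ by at most one give at least $(1-\varepsilon)\frac{r}{(r+2)\mathrm e}$.*

## 4 Objectives That Need Feedback

We now make the hillside precise. Let $E=\{0,1\}^d$, so that $n=2^d$, and let lexicographic order run downhill. Draw a pair of sites as follows:

1. Choose $\ell\in\{1,\dots,d\}$ uniformly, and then $z\in\{0,1\}^{\ell-1}$ uniformly.
2. Independently choose a uniform site $u$ with prefix $z0$ and a uniform site $v$ with prefix $z1$.

Let $c_{uv}$ be the probability of drawing $(u,v)$. These weights sum to one, and $c_{uv}>0$ only if $u$ precedes $v$.

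Although all the weight points downhill, no coarse ranking of the sites captures much more than half of it. Acyclic graphs with this property are known [Alon *et al.*, 2007; Charikar *et al.*, 2007; Guruswami *et al.*, 2008]. We include a short proof for our variant.

**Lemma 5.** *For every map $\sigma:E\to\{1,\dots,r+1\}$,*
$$\sum_{u,v:\ \sigma(u)<\sigma(v)}c_{uv}\ \le\ \frac r{2r+2}+\sqrt{\frac{2\ln(r+1)}d}.$$

Each site has state $1$ (a strike) with probability $\delta=n^{-3}$, and state $0$ otherwise. The objective is $f(A,\phi)=g(\phi_A)$, where
$$g(\psi):=\frac1\delta\sum_{u,v}c_{uv}\,\mathbf 1\big[(u,1)\in\psi\ \text{ and }\ (v,0)\notin\psi\big].$$
This is a directed cut function on $E\times\{0,1\}$, so it is non-negative and submodular. Consequently $f$ is adaptive submodular and belongs to the factorial family of Gotovos *et al.*

**Theorem 4.** *With budget $k=n$, this instance has $\mathrm{OPT}\ge1-n^{-2}$. For every $r\ge1$, every $r$-batch policy has expected utility at most*
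$$\frac r{2r+2}+\sqrt{\frac{2\ln(r+1)}{d}}+\frac1{2n}.$$

Taking $r=1$ and $d\to\infty$ matches Theorem 1.

**Corollary 1.** *For non-negative adaptive submodular objectives with independent states, the adaptivity gap is exactly $4$, both over cardinality constraints and over matroid constraints. The same holds for the factorial family.*

The table shows the fractions of $\mathrm{OPT}$ given by Theorems 3 and 4, omitting the factor $1-\varepsilon$ and taking equal budgets.

| Batches | 1 | 2 | 3 | $r\to\infty$ |
|---|---|---|---|---|
| Attained in polynomial time | $1/4$ | $8/27$ | $81/256$ | $1/\mathrm e$ |
| No policy can guarantee more | $1/4$ | $1/3$ | $3/8$ | $1/2$ |

On these instances adaptive random greedy beats the *best* fixed set by a factor of at least $4/\mathrm e-o(1)$. Since $1/3<1/\mathrm e$, it also beats every two-batch policy once $d$ is large. Any constant ratio above $1/2$ requires $n^{\Omega(1)}$ batches.

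The same instances show that Theorem 1 needs non-negativity. For the objective $f-1/4$, every fixed set has value at most $o(1)$, while an adaptive policy obtains $3/4-o(1)$.

## 5 Related Work

Golovin and Krause [2011] introduced adaptive submodularity. Gotovos *et al.* [2015] proved the $1/\mathrm e$ ratio for non-monotone objectives that are also submodular in each realization, and Tang [2021] removed that extra condition. Han *et al.* [2021] treated independence systems, including matroids. Batched policies were studied by Esfandiari *et al.* [2021] for monotone objectives and by Tang and Yuan [2021] for non-monotone ones. The former show that, for general priors, $o(\log n)$ batches cannot give a constant ratio. Our independence assumption therefore cannot simply be dropped.

The closest earlier result is the gap $\mathrm e/(\mathrm e-1)$ of Asadpour and Nazerzadeh [2016], for monotone lattice submodular functions of independent variables under a matroid constraint. Like them, we sample according to the selection probabilities of a policy and then round. They also report that the gap can be unbounded without monotonicity. Theorem 1 shows that this cannot happen when the objective is non-negative and every independent set is feasible.

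For stochastic probing, Gupta *et al.* [2017] proved constant gaps under general constraints, and Bradac *et al.* [2019] obtained the tight value $2$ in the monotone case. In the non-monotone probing model a probed item can be discarded, whereas ours has no such option. Udwani [2024] studies non-adaptive algorithms for online welfare maximization with stochastic outcomes, including a non-monotone variant.

Several of our tools come from elsewhere. Feige *et al.* [2007] showed that a uniformly random set obtains a quarter of the unconstrained optimum. Applied to each realization, this already gives the upper bound of $4$ for the factorial family in the special case $k=n$. The exchange step in Lemma 2 is the one behind the greedy algorithm of Edmonds [1970]. Reducing submodular maximization to online linear optimization [Zinkevich, 2003] through a linear upper bound follows Pedramfar and Aggarwal [2024]; see also Aggarwal and Du [2026]. What is new in Lemma 3 is a bound of this form that holds against adaptive policies.

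## 6 Conclusion

With independent states, feedback can multiply the value of a non-negative adaptive submodular objective by a factor approaching four, and by no more, under any matroid constraint. The matching non-adaptive solution can be computed efficiently. Under a cardinality constraint, a constant number of batches comes arbitrarily close to the guarantee of adaptive random greedy. Our bounds for $r\ge2$ batches do not match, and we leave the exact ratios open, starting with $r=2$.

## A Proofs

We use the following observation repeatedly. Fix the random bits of a policy. Whether its observations up to a given step, or up to termination, equal $\psi$ depends only on the states of $\mathcal D(\psi)$. Conditioned on this event, the other states are still independent and have their prior distributions.

**Proof of Lemma 1.** Condition on the random bits of $\pi$ and on its final observations $\psi$, so that $A=\mathcal D(\psi)$. The conditional expectation of $F(\Phi_{A\cup S})$ is $\mathbb E_S[h_\psi(S\setminus A)]$, and the law of $S$ is unchanged. By Fact A this is at least $(1-q)h_\psi(\varnothing)=(1-q)F(\psi)$. Taking expectations proves the claim. $\square$

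**Proof of Lemma 2.** Suppose that consecutive items $a=e_j$ and $b=e_{j+1}$ satisfy $a\prec b$, so that $y_a\le y_b$. Let $T=E\setminus\{e_1,\dots,e_{j+1}\}$. The two items contribute
$$\gamma(a\mid T+b)+\gamma(b\mid T)$$
to the left side. If we swap them, they contribute
$$\gamma(b\mid T+a)+\gamma(a\mid T),$$
and no other term changes.

Let $R=S\cap T$ with $S\sim y$, and put
$$J:=\mathbb E\big[h(R+a)+h(R+b)-h(R)-h(R+a+b)\big].$$
Submodularity gives $J\ge0$. The events $a\in S$ and $b\in S$ are independent of $R$, so
$$\gamma(a\mid T)-\gamma(a\mid T+b)=(1-y_a)y_bJ,\qquad \gamma(b\mid T)-\gamma(b\mid T+a)=(1-y_b)y_aJ.$$
The swap therefore changes the left side by $(y_b-y_a)J\ge0$.

After finitely many swaps we have $e_1\succ\dots\succ e_m$, and then $L_{e_j}(y)\subseteq E\setminus\{e_1,\dots,e_j\}$ for every $j$. By submodularity, $\gamma(e\mid T)$ is non-increasing in $T$. Hence the $j$-th term is at most $\gamma(e_j\mid L_{e_j}(y))=w_{e_j}(y)$. $\square$

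**Proof of Lemma 3.** Draw $S\sim y$ independently of $\Phi$ and of the policy. Let $e_1,e_2,\dots$ be the items selected by $\pi$, let $A_j=\{e_1,\dots,e_j\}$, and let $A$ be the final set. Then
$$F(\Phi_{S\cup A})-F(\Phi_S)=\sum_{j=1}^{|A|}Z_j,\qquad\text{where } Z_j:=F(\Phi_{S\cup A_j})-F(\Phi_{S\cup A_{j-1}}).$$

Fix $j$. Condition on the random bits of $\pi$ and on its first $j-1$ observations. These determine whether there is a $j$-th selection and, if so, determine $e_j$. Suppose there is one. The set $S$ and the states outside $A_{j-1}$ still have their original joint law.

Condition further on $S$ and on the states of $S\setminus A_j$. If $e_j\in S$, then $Z_j=0$. Otherwise, since $\Phi(e_j)$ still has its prior law, the conditional mean of $Z_j$ is
$$\Delta(e_j\mid\Phi_{S\cup A_{j-1}})\le\Delta(e_j\mid\Phi_{S\setminus A_j}),$$
by adaptive submodularity. Averaging the right side over the states of $S\setminus A_j$ gives $h(e_j\mid S\setminus A_j)$. The event $e_j\notin S$ has probability $1-y_{e_j}$ and is independent of $S\setminus A_j$. So, given only the random bits and the first $j-1$ observations, the mean of $Z_j$ is at most $\gamma(e_j\mid E\setminus A_j)$.

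Sum over $j$, take expectations, and apply Lemma 2 to each run. This gives
$$\mathbb E[F(\Phi_{S\cup A})]-H(y)\ \le\ \mathbb E\sum_{j=1}^{|A|}\gamma(e_j\mid E\setminus A_j)\ \le\ \mathbb E\sum_{e\in A}w_e(y)\ =\ \langle x^\pi,w(y)\rangle .$$
Every $y_e$ is at most $\lambda/(1+\lambda)$, so Lemma 1 yields
$$\frac{f_{\rm avg}(\pi)}{1+\lambda}\le H(y)+\langle x^\pi,w(y)\rangle. \tag{1}$$

Next, build $S$ by adding its items in the order $\prec$. The event $e\in S$ is independent of $S\cap L_e(y)$, and $y_e=\lambda x_e(1-y_e)$. Therefore
$$H(y)-h(\varnothing)=\sum_e y_e\,\mathbb E\big[h(e\mid S\cap L_e(y))\big]=\lambda\langle x,w(y)\rangle. \tag{2}$$
Multiplying (1) by $\lambda$ and using (2), we obtain
$$\frac{\lambda}{1+\lambda}f_{\rm avg}(\pi)\le(1+\lambda)H(y)-h(\varnothing)+\lambda\langle x^\pi-x,w(y)\rangle.\qquad\square$$

**Proof of Theorem 1.** Take $\lambda=1$ and $x=x^\pi$ in Lemma 3. Since $h(\varnothing)\ge0$, we get $2H(y)\ge f_{\rm avg}(\pi)/2$. If $\pi$ is an optimal feasible policy, then $0\le y\le x^\pi\in P$, so $y\in P$. By Fact B, some independent set $B$ has $h(B)\ge H(y)$. $\square$

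**Proof of Lemma 4.** Each $x^t$ lies in $P$, and $0\le y^t\le\lambda x^t$. As $P$ is down-closed, $y^t\in\lambda P$. The bound on the coordinates follows from $x^t_e\le1$.

The inequality is immediate if $n=0$, so let $n\ge1$. A non-negative submodular function is subadditive, and so $0\le h(T)\le nM$ for all $T$. If $M=0$, then $h=0$, and Theorem 1 gives $\mathrm{OPT}=0$. Now let $M>0$. Sets of size at most one are feasible, so $M\le\mathrm{OPT}$. Also $|\hat w^t_e|\le nM$, and hence $\|\hat w^t\|^2\le n^3M^2$.

Let $\pi$ be an optimal policy and put $x^*=x^\pi\in P$. Projection onto $P$ does not increase the distance to $x^*$, so
$$\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\eta\langle x^*-x^t,\hat w^t\rangle+\eta^2n^3M^2 .$$
Summing over $t$ and using $\|x^1-x^*\|^2\le n$ gives
$$\frac1{N^2}\sum_{t=1}^{N^2}\langle x^*-x^t,\hat w^t\rangle\le\frac{n}{2\eta N^2}+\frac{\eta n^3M^2}{2}=\frac{n^2M}{N}\le\frac{\varepsilon M}2\le\frac{\varepsilon\,\mathrm{OPT}}{1+\lambda}.$$
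Since $\mathbb E[\hat w^t\mid x^t]=w(y^t)$, the same bound holds in expectation with $w(y^t)$ in place of $\hat w^t$. Apply Lemma 3 at each $x^t$, average over $t$, and take expectations. $\square$

**Proof of Theorem 2.** With $\lambda=1$, Lemma 4 gives $y\in P$ with $\mathbb E[H(y)]\ge(1-\varepsilon)\mathrm{OPT}/4$. Apply Fact B. $\square$

**Proof of Theorem 3.** Round $i$ selects at most $k_i$ items, so the policy is feasible.

For a partial realization $\psi$, consider the *residual instance* on $E\setminus\mathcal D(\psi)$ with objective $(T,\phi)\mapsto F(\psi\cup\phi_T)$. It is non-negative and adaptive submodular, its states are independent, and its fixed sets have values $h_\psi$. Let $V(\psi)$ be its optimal adaptive value with budget $k$. In particular, $V(\varnothing)=\mathrm{OPT}$.

Let $\Psi_i$ denote the observations after round $i$, and condition on $\Psi_{i-1}=\psi$. The $i$-th batch $B$ is computed from $h_\psi$ and fresh random bits, so it is independent of the unobserved states. Lemma 4 and Fact B give
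$$(1+\lambda_i)\,\mathbb E[F(\Psi_i)\mid\psi]\ \ge\ F(\psi)+(1-\varepsilon)\frac{\lambda_i}{1+\lambda_i}V(\psi). \tag{3}$$
They also show that $B$ contains each item with probability at most $\lambda_i/(1+\lambda_i)$.

Let $\pi$ be a policy attaining $V(\psi)$, and let $A$ be the set it selects. After $B$ has been observed, we can simulate $\pi$: when it asks for an item of $B$ we supply the recorded state, and otherwise we select the item. This selects at most $k$ new items and ends with the observations $\psi\cup\Phi_{A\cup B}$. Lemma 1, applied to the residual instance at $\psi$, gives
$$\mathbb E[V(\Psi_i)\mid\psi]\ \ge\ \mathbb E[F(\psi\cup\Phi_{A\cup B})]\ \ge\ \frac{V(\psi)}{1+\lambda_i}. \tag{4}$$

Put $\Lambda_i=\prod_{j\le i}(1+\lambda_j)$ and $U_i=\mathbb E[F(\Psi_i)]$. By (4) and induction, $\mathbb E[V(\Psi_{i-1})]\ge\mathrm{OPT}/\Lambda_{i-1}$. Take expectations in (3) and multiply by $\Lambda_{i-1}$ to get
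$$\Lambda_iU_i\ \ge\ \Lambda_{i-1}U_{i-1}+(1-\varepsilon)\frac{\lambda_i}{1+\lambda_i}\mathrm{OPT}.$$
Summing over $i$ and using $U_0\ge0$ proves the first bound.

If every $\lambda_i$ equals $1/r$, the fraction in that bound is $\frac r{r+1}\big(\frac r{r+1}\big)^r$. If $r\le k$ and the budgets differ by at most one, then $\lambda_i\le1/r+1/k\le2/r$. As $\sum_i\lambda_i=1$, the numerator is then at least $r/(r+2)$ and the denominator is at most $\mathrm e$. $\square$

**Proof of Lemma 5.** Let $X$ be uniform on $\{0,1\}^d$, and let $\mu_z$ be the law of $\sigma(X)$ given that $X$ has prefix $z$. For distributions $\mu,\nu$ on $\{1,\dots,r+1\}$, put $\beta(\mu,\nu)=\sum_{i<j}\mu(i)\nu(j)$. The sum in the lemma equals $\mathbb E_{\ell,z}[\beta(\mu_{z0},\mu_{z1})]$.

By the Cauchy–Schwarz inequality,
$$\beta(\mu,\mu)=\frac12\Big(1-\sum_i\mu(i)^2\Big)\le\frac r{2r+2}.$$
In each argument, $\beta$ is the expectation of a function with values in $[0,1]$. Writing $\mathrm{TV}$ for total variation distance, we therefore have
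$$\beta(\mu_{z0},\mu_{z1})\le\frac r{2r+2}+\mathrm{TV}(\mu_{z0},\mu_z)+\mathrm{TV}(\mu_{z1},\mu_z).$$
The last two terms together have mean $2\,\mathbb E_{\ell,X}[\mathrm{TV}(\mu_{X_{\le\ell}},\mu_{X_{<\ell}})]$. By the inequalities of Pinsker and Jensen, this is at most
$$\sqrt{2\,\mathbb E_{\ell,X}\big[\mathrm{KL}(\mu_{X_{\le\ell}}\,\|\,\mu_{X_{<\ell}})\big]}=\sqrt{\frac2d\sum_{\ell=1}^dI\big(\sigma(X);X_\ell\mid X_{<\ell}\big)} .$$
By the chain rule for mutual information, the sum equals $I(\sigma(X);X)\le\ln(r+1)$. $\square$

**Proof of Theorem 4.** Consider the policy that selects sites in lexicographic order and stops at the first strike. If that strike is at $u$, no site $v$ with $c_{uv}>0$ has been selected, so the utility is $\delta^{-1}\sum_vc_{uv}$. The first strike is at $u$ with probability at least $\delta(1-\delta)^{n-1}$. Summing over $u$ gives
$$\mathrm{OPT}\ge(1-\delta)^{n-1}\ge1-n^{-2}.$$

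Now take an $r$-batch policy. By conditioning on its random bits, we may assume it is deterministic. Run it on the realization with no strikes. Let $\sigma(v)$ be the round in which $v$ is selected, with $\sigma(v)=r+1$ if it is never selected. We split the realizations by their number of strikes.

*No strikes.* The utility is zero.

*Exactly one strike, at $u$.* This realization has probability at most $\delta$. If $\sigma(u)=r+1$, the policy never selects $u$, and the utility is zero. Otherwise it sees no strike before the end of round $\sigma(u)$, so its first $\sigma(u)$ batches are the same as with no strikes. Every $v\ne u$ with $\sigma(v)\le\sigma(u)$ is then selected and has state $0$. In both cases the utility is at most $\delta^{-1}\sum_{v:\,\sigma(v)>\sigma(u)}c_{uv}$.

*Two or more strikes.* This has probability at most $n^2\delta^2/2$, and the utility never exceeds $1/\delta$. The contribution is at most $n^2\delta/2=1/(2n)$.

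The expected utility is therefore at most
$$\sum_{u,v:\ \sigma(u)<\sigma(v)}c_{uv}+\frac1{2n},$$
and Lemma 5 completes the proof. $\square$
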